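\documentclass[12pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\K{\mathbb{K}}
\def\x{\boldsymbol{x}}
\def\ii{\mathrm{i}}
\def\V{\mathcal{V}}
\def\PP{\mathcal{P}}
\def\eps{\varepsilon}

\title[Self-balancing of unsorted bucket brigades]{Bucket Brigades with Constant Velocities: A Self-Balancing Criterion and a Sharp Threshold for Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{37N40, 90B30}
\keywords{bucket brigades; global stability; sharp threshold; production line}

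\begin{document}

\begin{abstract}
Bartholdi and Eisenstein ({\em Operations Research}, 1996) proved that a bucket brigade balances itself when its workers are sorted from the slowest to the fastest. Other orders have been studied mostly for two and three workers, recently by Alghouass, Driouch, Lagmah, and Meunier (2026), who leave open the case of four workers and more.

We consider $n$ workers with constant velocities, no stations, and instantaneous walk-backs, and call a brigade {\em self-balancing} if its fixed point is stable and attracts every initial position. We give a sufficient condition for self-balancing that holds for every $n$, contains the sorted case, and is exact to first order for nearly equal velocities. We then determine how much disorder a large brigade tolerates. Let the workers be sorted by nominal velocities spread smoothly over $[a,b]$, with $0<a<b$, and let their true velocities carry independent Gaussian errors of standard deviation $\gamma/\sqrt{n\log n}$. With probability tending to one, the brigade is self-balancing if $\gamma<(b-a)/2$, and almost no initial position leads to the fixed point if $\gamma>(b-a)/2$. Finally, among the $n!$ orders of the nominal velocities, $(n!)^{1/2+o(1)}$ are self-balancing.
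\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
In a bucket brigade, $n$ workers carry items along a production line without passing each other. When the last one finishes an item, each worker takes over the item of his predecessor, and the first one starts a new item. The appeal of this rule is that the work may get divided properly without anyone computing the division. Bartholdi and Eisenstein~\cite{BE} proved that this happens when the workers are sorted from the slowest to the fastest: from any start, the hand-off positions converge to a fixed point.

A manager knows the velocities only approximately, and so cannot be sure that the workers are sorted. This raises the question of which other brigades balance themselves. Two workers are treated by Gurumoorthy, Banerjee, and Paul~\cite{GBP}, and two or three by Bartholdi, Bunimovich, and Eisenstein~\cite{BBE}. Unsorted sequences are also examined by Hirotani et al.~\cite{HMMT}. Recently, Alghouass, Driouch, Lagmah, and Meunier~\cite{ADLM} showed that, without stations, the fixed point is unique whatever the order, and they corrected the three-worker picture of~\cite{BBE}. They point out that the convergence asserted in~\cite{BBE} for unsorted workers is not proved there, and they pose the behavior of four or more workers with constant velocities as an open problem.

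The difficulty is blocking: in an unsorted brigade, a worker may be held back by a slower one. Blocking is invisible near the fixed point, and it can sustain a cycle even when the fixed point is locally attracting (see Section~\ref{subsec:local}). We give a way to control blocking for any number of workers. It yields a criterion for global convergence, and it shows that large brigades can be far from sorted and still balance themselves, up to a threshold that we compute exactly.

\subsection{Model}

\subsubsection{Equations}
We use the no-station model of~\cite{BE,BBE,ADLM}, with $n\geq2$ workers, constant velocities $v_1,\ldots,v_n>0$, and instantaneous walk-backs. The line is $[0,1]$. Worker $i$ moves at velocity $v_i$ unless worker $i+1$ holds him back. A {\em reset} takes place when worker $n$ reaches $1$.

If the workers start from $x_1\leq\cdots\leq x_n$, then until the next reset worker $i$ is at $\min_{j\geq i}(x_j+v_jt)$ at time $t$. (This follows by downward induction: the trajectory of worker $i+1$ is concave, so a worker who is held back remains so.) Let $0=x_1^{(k)}\leq\cdots\leq x_n^{(k)}\leq x_{n+1}^{(k)}\coloneqq1$ be the positions just after the $k$th reset, and let $T_k$ be the time between resets $k-1$ and $k$. Then
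\begin{equation}\label{eq:dyn}
T_k=\frac{1-x_n^{(k-1)}}{v_n}\qquad\text{and}\qquad x_{i+1}^{(k)}=\min\bigl(x_i^{(k-1)}+v_iT_k,\;x_{i+2}^{(k)}\bigr)\quad\text{for $i\in[n-1]$.}
\end{equation}

\subsubsection{Self-balancing}
These equations define the {\em reset function} $f$, a continuous piecewise affine self-map of $\triangle\coloneqq\{(x_2,\ldots,x_n)\colon0\leq x_2\leq\cdots\leq x_n\leq1\}$. Its fixed point $\x^\star$ is given by $x^\star_{i+1}-x^\star_i=v_iT^\star$, where $T^\star\coloneqq1/\sum_iv_i$. The brigade is {\em self-balancing} if every orbit of $f$ converges to $\x^\star$ and $\x^\star$ is stable, meaning that orbits starting close to it stay close to it.

\subsection{Main contributions}
Set $v_0\coloneqq0$, $d_i\coloneqq v_i-v_{i-1}$, and
\[
F_m(z)\coloneqq\sum_{i=1}^md_i\bigl(1-z^{n+1-i}\bigr)\quad\text{for $m\in[n]$}\,,\qquad F\coloneqq F_n\,.
\]
A {\em valley} is a worker $m$ with $1<m<n$ and $v_{m-1}>v_m\leq v_{m+1}$. Let $\V$ be the set of valleys. Real quadratic forms are extended to complex vectors as Hermitian forms.

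\begin{theorem}\label{thm:criterion}
Let $Q$ be a quadratic form on $\R^\V$ such that $Q(y)\geq y_m^2/(4v_m)$ for all $y$ and all $m\in\V$. If
\[
\Re F(z)>Q\bigl((F_m(z))_{m\in\V}\bigr)\qquad\text{whenever $|z|=1$ and $z\neq1$,}
\]
then the brigade is self-balancing.
\end{theorem}

Without valleys, the condition reads $\Re F>0$. It holds when all $d_i$ are positive, which gives back the theorem of Bartholdi and Eisenstein for this model. With a single valley $m$, it reads $4v_m\Re F>|F_m|^2$. For instance, the velocities $(1,3,2,4)$ are self-balancing: with $z=e^{\ii\theta}$ and $x=2+2\cos\theta$, we get
\[
8\Re F-|F_3|^2=(1-\cos\theta)\bigl(8x^2-22x+24+4x(x-2)^2\bigr)\,.
\]

Ranking is hardest when the velocities are nearly equal. In that regime the criterion is exact to first order.

\begin{theorem}\label{thm:near}
Let $n\geq2$ and $w\in\R^n$, and set $\sigma_j\coloneqq\sum_{i=1}^nw_i\sin\frac{(2i-1)j\pi}{n}$ for $1\leq j\leq\lfloor n/2\rfloor$. For every small enough $\eps>0$, the brigade with velocities $v_i=1+\eps w_i$ is self-balancing if all the $\sigma_j$ are negative, and it is not if one of them is positive.
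\end{theorem}

For four workers, the conditions are $w_1+w_2<w_3+w_4$ and $w_1+w_3<w_2+w_4$. In general, the linear forms $\sigma_j$ are non-zero and pairwise orthogonal. Hence, for independent standard Gaussian $w_i$, the probability of self-balancing tends to $2^{-\lfloor n/2\rfloor}$ as $\eps\to0$, while the probability of being sorted is $1/n!$.

Our main result concerns large brigades. Fix a $C^2$ function $U\colon[0,1]\to\R_{>0}$ with $U'>0$ on $[0,1]$, and set
\[
a\coloneqq U(0)\,,\qquad b\coloneqq U(1)\,,\qquad u_i\coloneqq U(i/n)\quad\text{for $i\in[n]$.}
\]
The $u_i$ are the nominal velocities by which the manager sorts the workers. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}\label{thm:threshold}
Fix $\gamma>0$, let $\xi_1,\ldots,\xi_n$ be independent standard Gaussian variables, and let
\[
v_i=u_i+\frac{\gamma\,\xi_i}{\sqrt{n\log n}}\,.
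\]
With high probability, these velocities are positive and the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{sub} If $\gamma<(b-a)/2$, the brigade is self-balancing.
\item\label{super} If $\gamma>(b-a)/2$, the fixed point is unstable, and the initial positions whose orbit converges to it form a subset of $\triangle$ of Lebesgue measure zero.
\end{enumerate}
\end{theorem}

The tolerated errors exceed the spacing between consecutive nominal velocities by a factor of order $\sqrt{n/\log n}$. The threshold depends only on the range of the nominal velocities, and it is the same for local and for global stability.

Our last result counts the good orders of a given team.

\begin{theorem}\label{thm:count}
The number of orders of the velocities $u_1,\ldots,u_n$ that give a self-balancing brigade is $\sqrt{n!}\;e^{O(n\log\log n)}=(n!)^{1/2+o(1)}$.
\end{theorem}

The proofs rest on the observation that the distance between two consecutive items is dominated by a queueing recursion of Lindley's type~\cite{Lindley}, driven by the times $T_k$ alone. The other tools are classical. Passing from a quadratic inequality to a condition on the unit circle is the usual route in absolute stability theory; see~\cite{MR}. The scale $\sqrt{n\log n}$ is that of the maximum of a random trigonometric polynomial~\cite{SZ,Halasz}. We also use the dyadic argument of Rademacher and Menshov and the sampling argument of Maurey~\cite{Pisier}. The upper bound in Theorem~\ref{thm:count} is a discrete counterpart of Fam's formula~\cite{Fam} for the volume of the set of stable polynomials.

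\section{Proofs}

We write $\|\cdot\|$ for the Euclidean norm. A polynomial $H=\sum_jh_jz^j$ acts on sequences by $(Hy)_k\coloneqq\sum_jh_jy_{k-j}$. For a finitely supported sequence $y$, we set $\hat y(\theta)\coloneqq\sum_ky_ke^{\ii k\theta}$, and we always take $|\theta|\leq\pi$. For $w\in\R^n$, the polynomials $F^w_m$ and $F^w$ are defined like $F_m$ and $F$, with $w$ in place of $v$. Summation by parts gives
\begin{gather}
F_m^w(z)=w_m(1-z^{n-m})+(1-z)\sum_{i=1}^mw_iz^{n-i}\,,\label{eq:abel}\\
\Re F^w(e^{\ii\theta})=2\sin\tfrac\theta2\sum_{i=1}^nw_i\sin\bigl((n-i+\tfrac12)\theta\bigr)\,,\quad\text{so that}\quad|\Re F^w(e^{\ii\theta})|\leq\|w\|_\infty n^2\theta^2\,.\label{eq:sine}
\end{gather}
In particular, $F=(1-z)P$ with $P(z)\coloneqq\sum_iv_iz^{n-i}$.

\subsection{Local stability, gaps, and losses}

The first lemma is the standard linearization, used in~\cite{ADLM} for three workers.

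\begin{lemma}\label{lem:local}
If $F$ has a zero in the open unit disk, then $\x^\star$ is unstable. If $\Re F(z)>0$ whenever $|z|=1$ and $z\neq1$, then $\x^\star$ is stable.
\end{lemma}

\begin{proof}
Near $\x^\star$, each minimum in~\eqref{eq:dyn} is attained by its first term. So $f$ is affine there, and its linear part $A$ is the companion matrix of $\sum_i(v_i/v_n)z^{i-1}$. The eigenvalues of $A$ are the inverses of the zeros of $P$, which proves the first claim. Under the second assumption, the harmonic function $\Re F$ is positive in the open disk. Since $P(1)>0$, the polynomial $P$ has then no zero in the closed disk.
\end{proof}

Consider the item started at reset $k\geq0$. Worker $i$ carries it for a time $T_{k+i}$ and leaves it at $X_i(k)\coloneqq x_{i+1}^{(k+i)}$. Thus $X_0=0$ and $X_n=1$. For $i\in[n]$, define the {\em gap} and the {\em loss}
\[
G_i(k)\coloneqq x_{i+1}^{(k+i)}-x_i^{(k+i)}=X_i(k)-X_{i-1}(k+1)\,,\qquad L_i(k)\coloneqq X_{i-1}(k)+v_iT_{k+i}-X_i(k)\,,
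\]
and set $G_0=L_0=0$. These sequences are non-negative and bounded, as is $T$. The definitions give $L_n=0$ and
\begin{gather}
G_i(k)=G_{i-1}(k)+d_iT_{k+i}-L_i(k)+L_{i-1}(k+1)\,,\label{eq:gap}\\
G_n(k)=v_nT_{k+n+1}\,,\qquad\sum_{i=1}^nv_iT_{k+i}=1+\sum_{i=1}^nL_i(k)\,.\label{eq:end}
\end{gather}

\begin{lemma}\label{lem:gap}
For $i\in[n]$, we have $L_i(k)\leq(v_i-\min_{j\geq i}v_j)T_{k+i}$, and $L_{i-1}(k+1)>0$ implies $G_i(k)=0$. Moreover, for $0\leq i<j\leq n$,
\begin{equation}\label{eq:lindley}
G_j(k)\leq\max\Bigl(G_i(k)+\sum_{l=i+1}^jd_lT_{k+l}\,,\ \max_{i<m\leq j}\sum_{l=m+1}^jd_lT_{k+l}\Bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
Worker $i$ never moves more slowly than $\min_{j\geq i}v_j$, which gives the first claim. If $L_{i-1}(k+1)>0$, the minimum defining $x_i^{(k+i)}$ in~\eqref{eq:dyn} is attained by its second term, so $G_i(k)=0$. With~\eqref{eq:gap}, this gives $G_i(k)\leq\max(G_{i-1}(k)+d_iT_{k+i},0)$ in all cases. Inequality~\eqref{eq:lindley} follows by induction on $j$.
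\end{proof}

\begin{lemma}\label{lem:conv}
There is a constant $C_v$, depending only on the velocities, such that for all $t\geq0$, $i\in[n]$, and $k\geq0$,
\begin{equation}\label{eq:apriori}
|G_i(k)-v_it|\leq C_v\max_{l\in[n+1]}|T_{k+l}-t|\,.
\end{equation}
In particular, an orbit with $T_{k+1}-T_k\to0$ converges to $\x^\star$.
\end{lemma}

\begin{proof}
Let $\mu$ be the maximum in~\eqref{eq:apriori} and let $\Delta\coloneqq v_n+\sum_l|d_l|$. The case $i=n$ follows from~\eqref{eq:end}, so let $i<n$. Inequality~\eqref{eq:lindley} for the pair $(0,i)$ gives $G_i(k)\leq v_it+\Delta\mu$. For the pair $(i,n)$, together with~\eqref{eq:end}, it shows that either $v_it-G_i(k)\leq\Delta\mu$, or $v_mt\leq\Delta\mu$ for some $m\in[n]$. In the latter case, $v_it-G_i(k)\leq v_it\leq(v_i/v_m)\Delta\mu$. This proves~\eqref{eq:apriori}.

If $T_{k+1}-T_k\to0$, we get $x_{i+1}^{(k)}-x_i^{(k)}-v_iT_k\to0$ for each $i$. Summing over $i$ gives $T_k\to T^\star$, and convergence follows.
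\end{proof}

\subsection{Proofs of Theorems~\ref{thm:criterion} and~\ref{thm:near}}

A maximum over an empty set of valleys is taken to be $0$.

\begin{lemma}\label{lem:energy}
Suppose that there are $\eps>0$ and an integer $r\geq1$ such that every finitely supported real sequence $y$ satisfies
\begin{equation}\label{eq:energy}
\sum_{k\in\Z}\Bigl(y_k(Fy)_k-\max_{m\in\V}\frac{(F_my)_k^2}{4v_m}\Bigr)\geq\eps\|(1-z)^ry\|^2\,.
\end{equation}
Then the brigade is self-balancing.
\end{lemma}

\begin{proof}
We first show that every orbit satisfies
\begin{equation}\label{eq:key}
T_k(FT)_k\leq\max_{m\in\V}\frac{(F_mT)_k^2}{4v_m}\qquad\text{for $k\geq n+1$.}
\end{equation}
We may assume $T_k>0$. Let $S_m\coloneqq\sum_{i=1}^md_iT_{k-n-1+i}$, so that $(F_mT)_k=v_mT_k-S_m$. By~\eqref{eq:end} and~\eqref{eq:lindley},
\[
v_nT_k\leq S_n-\min_{0\leq m\leq n}S_m\,.
\]
In particular, the minimum is not attained at $n$. If it is attained at $0$, then $(FT)_k\leq0$ and we are done. Otherwise, the first minimizer $m$ has $d_m<0$. Take the last minimizer $m$ with $d_m<0$. Then $d_{m+1}\geq0$, since otherwise $m+1$ would be a minimizer as well. So $m$ is a valley, and
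\[
T_k(FT)_k\leq-T_kS_m=T_k(F_mT)_k-v_mT_k^2\leq\frac{(F_mT)_k^2}{4v_m}\,.
\]

Now apply~\eqref{eq:energy} to the sequence equal to $T_k$ for $k\in[K]$ and to $0$ elsewhere. By~\eqref{eq:key}, at most $2n$ terms on the left are positive, and they are bounded independently of $K$. Hence $(1-z)^rT$ tends to $0$. Every pointwise limit of shifts $(T_{k+k_j})_k$ with $k_j\to\infty$ is thus a bounded polynomial sequence, that is, a constant. So $T_{k+1}-T_k\to0$, and the orbit converges by Lemma~\ref{lem:conv}.

Finally, \eqref{eq:energy} and Parseval's identity imply $\Re F(z)\geq\eps|1-z|^{2r}$ on the unit circle. Lemma~\ref{lem:local} gives stability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $g(\theta)$ be the value of $\Re F-Q((F_m)_{m\in\V})$ at $e^{\ii\theta}$. By the assumption on $Q$ and Parseval's identity, the left-hand side of~\eqref{eq:energy} is at least $\frac1{2\pi}\int g|\hat y|^2$. The trigonometric polynomial $g$ is positive for $\theta\neq0$ and vanishes to finite order at $0$. So $g(\theta)\geq\eps|1-e^{\ii\theta}|^{2r}$ for some $\eps>0$ and $r\geq1$, and Lemma~\ref{lem:energy} applies.
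\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
We have $F_m=1-z^n+\eps F_m^w$ for every $m\in[n]$. At $\omega_j\coloneqq e^{2\pi\ii j/n}$, identity~\eqref{eq:sine} gives $\Re F^w(\omega_j)=-2\sin(\pi j/n)\,\sigma_j$.

Suppose $\sigma_j>0$. As $\eps\to0$, some zero $z_\eps$ of $F$ tends to $\omega_j$. It satisfies $|z_\eps|^n=|1+\eps F^w(z_\eps)|=1+\eps\Re F^w(\omega_j)+o(\eps)<1$, so the fixed point is unstable.

Suppose that all $\sigma_j$ are negative. If there is no valley, let $Q=0$. Otherwise, choose a valley $m_0$ and let $Q(y)\coloneqq\frac13y_{m_0}^2+2\sum_{m\in\V}(y_m-y_{m_0})^2$. The Cauchy--Schwarz inequality gives $y_m^2\leq\frac72Q(y)$, so $Q$ is admissible once all velocities exceed $7/8$. On the unit circle, we have $\Re(1-z^n)=\frac12|1-z^n|^2$ and $|F_{m_0}|^2\leq\frac65|1-z^n|^2+6\eps^2|F^w_{m_0}|^2$. Since each $F_m^w$ vanishes at $1$, there is a constant $C$ depending only on $w$ such that
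\[
\frac{\Re F-Q((F_m)_{m\in\V})}{|1-z|^2}\geq\frac1{10}|1+z+\cdots+z^{n-1}|^2+\eps\,\frac{\Re F^w}{|1-z|^2}-C\eps^2\,.
\]
The function $\Re F^w/|1-z|^2$ extends continuously to the circle by~\eqref{eq:sine}. It is positive at the $\omega_j$ and their conjugates, which are the only zeros of the first term. By compactness, the right-hand side is positive for small $\eps$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\subsection{Fourier estimates}

From now on $n$ is large, and $c,C$ denote positive constants that depend only on $U$ and $\gamma$ and may change from line to line. For a vector $w$ and an interval $J$ of indices, set
\[
(w_J*y)_k\coloneqq\sum_{l\in J}w_ly_{k+l}\qquad\text{and}\qquad\hat w_J(\theta)\coloneqq\sum_{l\in J}w_le^{\ii l\theta}\,.
\]
For real $w$ and finitely supported $y$, we have $\|w_J*y\|^2=\frac1{2\pi}\int|\hat w_J|^2|\hat y|^2$. We shall also use
\begin{equation}\label{eq:cos}
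\sum_{j=1}^m(1-\cos j\theta)\geq cm\min(1,m^2\theta^2)\,.
\end{equation}
For $m|\theta|\leq\pi$, this follows from $1-\cos j\theta\geq2j^2\theta^2/\pi^2$. Otherwise, it follows from $\sum_{j=1}^m\cos j\theta\leq\pi/(2|\theta|)\leq m/2$.

\begin{lemma}\label{lem:profile}
Let $\delta_l\coloneqq u_l-u_{l-1}$ for $2\leq l\leq n$. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{Ua} $\Re F^u(e^{\ii\theta})\geq c\min(1,n^2\theta^2)$.
\item\label{Ub} $|F^u(z)-b+az^n|\leq C/(n|1-z|)$ for $|z|\leq1$, $z\neq1$.
\item\label{Uc} $|\hat\delta_I(\theta)|\leq(C/n)\,|\hat u_{[n]}(\theta)|$ for every interval $I\subseteq\{2,\ldots,n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u_1$ and all $\delta_l$ are at least $c/n$, item~\ref{Ua} follows from~\eqref{eq:cos}. Since $\delta_l\leq C/n$ and $|\delta_{l+1}-\delta_l|\leq C/n^2$, summation by parts gives $|\sum_{l\in I}\delta_lz^{n+1-l}|\leq C/(n|1-z|)$ for $|z|\leq1$. This proves~\ref{Ub}. It also proves~\ref{Uc} when $n|\theta|\geq1$, because then $|1-e^{\ii\theta}|\,|\hat u_{[n]}(\theta)|=|F^u(e^{\ii\theta})|\geq c$. When $n|\theta|\leq1$, we have $|\hat\delta_I|\leq b-a$ and $\Re\hat u_{[n]}\geq an\cos1$.
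\end{proof}

Because of the maximum in~\eqref{eq:lindley}, we need maximal inequalities. For $s\geq0$, cut $\{2,\ldots,n\}$ after each index $1+\lfloor q(n-1)/2^s\rfloor$, $0<q<2^s$. This gives a partition $\PP_s$ into $2^s$ possibly empty intervals, each with at most $\lceil n/2^s\rceil$ elements. Set
\[
(w_I^\#y)_k\coloneqq\max_{J\text{ initial segment of }I}|(w_J*y)_k|\,,
\]
\[
N_s(w,y)\coloneqq\Bigl(\sum_{I\in\PP_s}\|w_I^\#y\|^2\Bigr)^{1/2},\qquad\rho_s(w)\coloneqq\max_\theta\Bigl(\sum_{I\in\PP_s}|\hat w_I(\theta)|^2\Bigr)^{1/2}.
\]
Each $I\in\PP_s$ consists of two consecutive intervals $I',I''\in\PP_{s+1}$, and $w_I^\#y\leq\max(w_{I'}^\#y,w_{I''}^\#y)+|w_{I'}*y|$. Therefore
\begin{equation}\label{eq:chain}
N_s(w,y)\leq N_{s+1}(w,y)+\Bigl(\sum_{I\in\PP_{s+1}}\|w_I*y\|^2\Bigr)^{1/2}\leq N_{s+1}(w,y)+\rho_{s+1}(w)\|y\|\,.
\end{equation}
The recursion ends when $2^s\geq n$, since then $w_I^\#y=|w_I*y|$ for all $I\in\PP_s$.

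We use two standard facts. The first is Gaussian concentration~\cite[Theorem~5.6]{BLM}: if $\xi$ is a standard Gaussian vector and $N$ is a seminorm with $N\leq\Lambda\|\cdot\|$, then $N(\xi)>\E N(\xi)+t$ has probability at most $e^{-t^2/(2\Lambda^2)}$. The second follows from Bernstein's inequality: the maximum of a non-negative trigonometric polynomial of degree at most $n$ is at most $1+O(1/\log n)$ times its maximum on a grid of $\lceil n\log n\rceil$ equally spaced points.

\begin{lemma}\label{lem:gauss}
Fix an integer $p\geq0$ and $\eps>0$. With high probability, a standard Gaussian vector $\xi\in\R^n$ satisfies
\[
\rho_p(\xi)^2\leq(1+\eps)2^{-p}n\log n\qquad\text{and}\qquad N_p(\xi,y)^2\leq C\,2^{-p}n\log n\,\|y\|^2
\]
for all finitely supported real $y$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
{\em Bounds on $\rho_s$.} For fixed $\theta$, the real and imaginary parts of the $\hat\xi_I(\theta)$, $I\in\PP_s$, form a Gaussian vector of expected norm at most $\sqrt n$. The eigenvalues of its covariance matrix are $\frac12(|I|\pm|\sum_{l\in I}e^{2\ii l\theta}|)$. They are at most $|I|$, and at most $\frac12(|I|+n^{3/4})$ when $|\sin\theta|\geq n^{-3/4}$.

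Take $s=p$ and $t^2=(1+\eps/2)2^{-p}n\log n$. The norm exceeds $\sqrt n+t$ with probability at most $n^{-1-\eps/3}$ when $|\sin\theta|\geq n^{-3/4}$, and at most $n^{-1/2}$ at each of the $O(n^{1/4}\log n)$ other points of the grid. A union bound gives the first claim.

Let $r\coloneqq2\lceil(\log n)^{1/3}\rceil$. The same argument, with $|I|\leq2^{1-s}n$ and $t^2=2^{3-s}n\log n$, shows that with high probability $\rho_s(\xi)\leq C(\sqrt n+\sqrt{2^{-s}n\log n})$ for all $s\leq r$. By~\eqref{eq:chain}, the second claim follows if we show that with high probability
\begin{equation}\label{eq:fine}
N_r(\xi,y)\leq C\sqrt n\,(\log n)^{1/3}\|y\|\qquad\text{for all $y$.}
\end{equation}

{\em Reduction to periodic sequences.} Let $D\coloneqq2^{r/2}$, and let $h\leq2n/D^2$ be the largest size of an interval of $\PP_r$. For a complex sequence $y$ indexed by $\Z/2h\Z$, define $N^\circ(\xi,y)$ like $N_r(\xi,y)$, with norms taken over $\Z/2h\Z$. It suffices to prove~\eqref{eq:fine} for $N^\circ$. Indeed, let $y$ be finitely supported, and let $y^{(q)}$ be the $2h$-periodic sequence that agrees with $y$ on $(qh,(q+2)h]$. If $I=(i,j]\in\PP_r$ and $k+i\in[qh,(q+1)h)$, then $(\xi_I^\#y)_k=(\xi_I^\#y^{(q)})_k$. So $N_r(\xi,y)^2\leq\sum_qN^\circ(\xi,y^{(q)})^2$, while $\sum_q\|y^{(q)}\|^2=2\|y\|^2$.

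{\em The periodic case.} Let $\alpha$ be the vector of coordinates of $y$ in the orthonormal Fourier basis of $\Z/2h\Z$. The function $N^\circ$ is a seminorm in each argument. For $|J|\leq h$, Parseval's identity gives $\|\xi_J*y\|^2\leq2h\|\alpha\|_\infty^2\sum_{l\in J}\xi_l^2$. The first inequality of~\eqref{eq:chain}, which also holds for periodic sequences, and Doob's maximal inequality give respectively
\begin{equation}\label{eq:lip}
N^\circ(\xi,y)\leq C\sqrt h\,\log n\,\|\alpha\|_\infty\|\xi\|\qquad\text{and}\qquad\E N^\circ(\xi,y)\leq2\sqrt n\,\|\alpha\|\,.
\end{equation}
There are at most $n^{6m}$ vectors $\alpha$ with entries in $n^{-2}\Z[\ii]$, with $\|\alpha\|_\infty\leq1$, and with at most $m$ non-zero entries. By Gaussian concentration, each of them violates
\begin{equation}\label{eq:net}
N^\circ(\xi,y)\leq2\sqrt n\,\|\alpha\|+C(\log n)^{3/2}\sqrt{hm}\,\|\alpha\|_\infty
\end{equation}
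with probability at most $n^{-8m}$. So, with high probability, \eqref{eq:net} holds for all $m\geq1$ and all these vectors, and moreover $\|\xi\|\leq2\sqrt n$.

Now let $\|\alpha\|=1$. Round the real and imaginary parts of its entries towards zero to multiples of $n^{-2}$. By~\eqref{eq:lip}, this changes $N^\circ$ by $o(1)$. Rank the entries by decreasing modulus, and let the $q$th piece of $\alpha$ consist of those with rank in $[D^q,D^{q+1})$, for $q\geq0$. There are $q_0\leq C(\log n)^{2/3}$ pieces. The $q$th one has at most $D^{q+1}$ entries, each of modulus at most $D^{-q/2}$. Summing~\eqref{eq:net} over the pieces gives
\[
N^\circ(\xi,y)\leq2\sqrt{nq_0}+Cq_0(\log n)^{3/2}\sqrt{hD}+o(1)\,.
\]
Since $hD\leq2n/D$ and $D$ grows faster than any power of $\log n$, this proves~\eqref{eq:fine}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $\eta\coloneqq\gamma/\sqrt{n\log n}$ and $w\coloneqq\eta\xi$, so that $v=u+w$. With high probability, $\|w\|_\infty\leq\|w\|\leq2\gamma/\sqrt{\log n}=o(1)$, and then all velocities exceed $a/2$.

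The idea for~\ref{sub} is to follow the fluctuations of the gaps along the line. Relative to the fluctuations of $T$, they have size about $a$ at the first worker and about $b$ at the last one. We show that the workers in between can add only about $2\gamma$, even with blocking.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}\ref{sub}]
Fix $\gamma'$ with $\gamma<\gamma'<(b-a)/2$, and a large integer $B=2^p$ to be chosen at the end. By Lemma~\ref{lem:gauss}, we may assume the above bound on $\|w\|$, as well as
\begin{equation}\label{eq:hyp}
\rho_p(w)\leq\gamma'/\sqrt B\qquad\text{and}\qquad N_p(w,y)\leq C\|y\|/\sqrt B\quad\text{for all $y$.}
\end{equation}
The rest of the proof is deterministic. The constants $c,C$ do not depend on $B$. The notation $o(1)$ refers to $n\to\infty$ with $B$ fixed, and is uniform over the orbits.

\smallskip
{\em Step 1: stability.} By~\eqref{eq:hyp} and the Cauchy--Schwarz inequality, $|\hat w_{[n]}|\leq\gamma'+o(1)$. So $|F^w(z)|\leq(\gamma'+o(1))|1-z|$ for $z=e^{\ii\theta}$. We check that $\Re F=\Re F^u+\Re F^w$ is positive for $\theta\neq0$. For $|\theta|\leq1/n$, this follows from Lemma~\ref{lem:profile}\ref{Ua} and~\eqref{eq:sine}. For $1/n\leq|\theta|\leq n^{-1/2}$, we have $\Re F^u\geq c$ and $|F^w|=o(1)$. For $|\theta|\geq n^{-1/2}$, Lemma~\ref{lem:profile}\ref{Ub} gives $\Re F\geq b-a-2\gamma'-o(1)$. By Lemma~\ref{lem:local}, the fixed point is stable.

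\smallskip
{\em Step 2: measuring the fluctuations.} Take any orbit, and set $\tau_k\coloneqq T_k-T^\star$ and $\Gamma_i(k)\coloneqq G_i(k)-v_iT^\star$. By Lemma~\ref{lem:conv}, it suffices to show that $\sum_k\tau_k^2<\infty$. Suppose that this sum is infinite. For a bounded sequence $y$, set
\[
\tn{y}^2\coloneqq\lim_K\frac{\sum_{k=1}^Ky_k^2}{\sum_{k=1}^K\tau_k^2}\in[0,\infty]\,,
\]
the limit being taken along a fixed free ultrafilter. Then $\tn{\cdot}$ satisfies the triangle inequality and is invariant under shifts, and $\tn{\tau}=1$. Our $\ell^2$ inequalities for the operators $*$ and $\#$ remain valid for $\tn{\cdot}$: applying them to the restriction of $y$ to $[K]$ creates boundary terms that are bounded independently of $K$.

Let $Y_i\coloneqq\tn{\Gamma_i}$ and $Y\coloneqq\max_iY_i$. By~\eqref{eq:apriori}, $Y$ is finite. By~\eqref{eq:end},
\begin{equation}\label{eq:Ylow}
Y\geq Y_n=v_n\geq b-o(1)\,.
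\end{equation}

\smallskip
{\em Step 3: the losses.} For $j\in[n-1]$ and $k\geq1$, let $Z_j(k)\coloneqq|\tau_{k+j}|+|\Gamma_{j+1}(k-1)|/v_{j+1}$. Then $\tn{Z_j}\leq CY$. If $L_j(k)>0$, then $G_{j+1}(k-1)=0$ by Lemma~\ref{lem:gap}, so both $T^\star$ and $T_{k+j}$ are at most $Z_j(k)$. Since $u$ is increasing, the same lemma gives $L_j(k)\leq2\|w\|_\infty T_{k+j}$. Hence $L_j\leq2\|w\|_\infty Z_j$ and $T^\star L_j\leq2\|w\|_\infty Z_j^2$. As $L_n=0$, we get, uniformly in $j\in[n]$,
\begin{equation}\label{eq:loss}
\tn{L_j}\leq o(1)Y\qquad\text{and}\qquad\tn{(T^\star L_j)^{1/2}}\leq o(1)Y\,.
\end{equation}
Since $\Gamma_1(k)=v_1\tau_{k+1}-L_1(k)$, it follows that
\begin{equation}\label{eq:Y1}
Y_1\leq a+o(1)Y\,.
\end{equation}

\smallskip
{\em Step 4: the linear terms.} For $I\in\PP_p$, let $R_I(k)$ be the maximum of $|(d_J*\tau)_k|$ over all intervals $J\subseteq I$. We claim that
\begin{equation}\label{eq:linear}
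\sum_{I\in\PP_p}\tn{R_I}^2\leq\frac CB\qquad\text{and}\qquad\sum_{I\in\PP_p}\tn{d_I*\tau}\leq2\gamma'+o(1)Y\,.
\end{equation}
Let $\tau'_k\coloneqq\tau_k-\tau_{k+1}$, so that $\tn{\tau'}\leq2$. For $J=(m,j]\subseteq I$, summation by parts gives
\[
(d_J*\tau)_k=(\delta_J*\tau)_k+(w_J*\tau')_k+\bigl(w_j\tau_{k+j+1}-w_m\tau_{k+m+1}\bigr)\,.
\]
We bound the absolute values of the three terms independently of $J$. The first is at most $\delta_I*|\tau|$, of seminorm at most $C/B$. The second is at most $2w_I^\#\tau'$. The third is at most $2(\sum_lw_l^2\tau_{k+l+1}^2)^{1/2}$, of seminorm $2\|w\|=o(1)$. With~\eqref{eq:hyp}, this gives the first inequality of~\eqref{eq:linear}.

For the second one, take $J=I$. By~\eqref{eq:hyp}, $\sum_I\tn{w_I*\tau'}\leq\sqrt B\rho_p(w)\tn{\tau'}\leq2\gamma'$. By~\eqref{eq:end}, we have $u_{[n]}*\tau=\sum_jL_j-w_{[n]}*\tau$. So Lemma~\ref{lem:profile}\ref{Uc} and~\eqref{eq:loss} give
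\[
\tn{\delta_I*\tau}\leq\frac Cn\tn{u_{[n]}*\tau}\leq C\bigl(\max_j\tn{L_j}+\|w\|_\infty\bigr)\leq o(1)Y\,.
\]
This proves the claim.

\smallskip
{\em Step 5: crossing an interval of workers.} Let $J=(i,j]$ be a non-empty initial segment of $I\in\PP_p$. We claim that
\begin{equation}\label{eq:block}
Y_j^2\leq\bigl(Y_i+\tn{d_J*\tau}\bigr)^2+C\tn{R_I}^2+CY^2/B^2\,.
\end{equation}
Let $S\coloneqq G_i+d_J*T$ be the first argument of the outer maximum in~\eqref{eq:lindley}. Let $M(k)$ be the second argument if it exceeds $S(k)$, and $0$ otherwise. Since $G_j\geq0$, we have $G_j^2\leq S^2+M^2$.

If $M(k)\neq0$, then $G_i(k)+\sum_{l=i+1}^md_lT_{k+l}<0$ for some $m\in J$. This implies $v_mT^\star\leq|\Gamma_i(k)|+R_I(k)$. The velocities of the workers in $I$ differ by at most $C/B$, so $0\leq M\leq R_I+CT^\star/B$. Therefore, for every $k$,
\[
M(k)\leq CR_I(k)+C|\Gamma_i(k)|/B\,.
\]
Since $S-v_jT^\star=\Gamma_i+d_J*\tau$, the inequality $G_j^2\leq S^2+M^2$ can be rewritten as
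\[
\Gamma_j^2\leq(\Gamma_i+d_J*\tau)^2+M^2+2v_jT^\star(S-G_j)\,.
\]
By~\eqref{eq:gap}, the sum of $S-G_j$ over $k\in[K]$ equals that of $L_j-L_i$, up to a term bounded independently of $K$. We sum the last display over $k\in[K]$, drop the non-positive contribution of $-L_i$, divide by $\sum_{k\leq K}\tau_k^2$, and use~\eqref{eq:loss}. This gives~\eqref{eq:block}.

\smallskip
{\em Step 6: conclusion.} For $j\geq2$, the interval $(1,j]$ consists of some intervals of $\PP_p$, followed by an initial segment of one more. Apply~\eqref{eq:block} to each of them in turn, using $(x+\sqrt s)^2+t\leq(x+\sqrt{s+t})^2$ for $x,s,t\geq0$. We obtain
\[
Y_j\leq Y_1+\sum_I\tn{d_I*\tau}+\max_I\tn{R_I}+\Bigl(C\sum_I\tn{R_I}^2+CY^2/B\Bigr)^{1/2}.
\]
By~\eqref{eq:Ylow}, \eqref{eq:Y1}, and~\eqref{eq:linear}, this yields $Y\leq a+2\gamma'+CY/\sqrt B$. Choose $B$ so large that $(1-C/\sqrt B)\,b>a+2\gamma'$. For large $n$, this contradicts~\eqref{eq:Ylow}.
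\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}\ref{super}]
We first find a zero of $F$ in the open unit disk. Fix $\kappa$ with $b-a<\kappa<2\gamma$. The entire function
\[
H(s)\coloneqq b-ae^{-s}-\kappa\,\frac{1-e^{-s}}s
\]
is negative at $0$ and tends to $b$ as $s\to+\infty$. So it has a zero $s_0>0$. Let $\mathcal D$ be the closed disk of center $s_0$ and radius $s_0/2$.

Fix a closed arc of positive length in the open upper half of the unit circle, on which $\gamma|1-\omega|>\kappa$. Below, $\omega$ ranges over the $n$th roots of unity in this arc. Let $W(z)\coloneqq\sum_{j=0}^{n-1}\xi_{n-j}z^j$, so that $F=F^u+\eta(1-z)W$. The $W(\omega)$ are independent complex Gaussian variables with density $e^{-|x|^2/n}/(\pi n)$. Call $\omega$ {\em resonant} if
\[
\Bigl|W(\omega)+\frac\kappa{\eta(1-\omega)}\Bigr|\leq\sqrt n\,.
\]
This has probability at least $\exp\bigl(-(1+\frac{\kappa\sqrt{\log n}}{\gamma|1-\omega|})^2\bigr)\geq n^{-1+\eps}$, for a fixed $\eps>0$. So the expected number $\mu$ of resonant roots tends to infinity, and by Chebyshev's inequality there are at least $\mu/2$ of them with high probability.

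For a given $\omega$, write $\xi_{n-j}=\frac1n\bigl(W(\omega)\bar\omega^j+\overline{W(\omega)}\omega^j\bigr)+\zeta_j$. The vector $\zeta$ is an orthogonal projection of $(\xi_{n-j})_j$ and is independent of $W(\omega)$. With $Z_\omega(s)\coloneqq\sum_j\zeta_j\omega^je^{-sj/n}$, we have
\begin{equation}\label{eq:W}
W(\omega e^{-s/n})=\frac{W(\omega)}n\sum_{j=0}^{n-1}e^{-sj/n}+\frac{\overline{W(\omega)}}n\sum_{j=0}^{n-1}\omega^{2j}e^{-sj/n}+Z_\omega(s)\,.
\end{equation}
Since $\E|Z_\omega(s)|^2\leq n$ for $\Re s\geq0$, Cauchy's formula gives $\E\max_{\mathcal D}|Z_\omega|\leq2\sqrt n$. By independence, the expected number of resonant roots with $\max_{\mathcal D}|Z_\omega|>\sqrt n(\log n)^{1/4}$ is $o(\mu)$. Hence, with high probability, some resonant root $\omega$ has $\max_{\mathcal D}|Z_\omega|\leq\sqrt n(\log n)^{1/4}$.

For this root, $\eta(1-\omega)W(\omega)=-\kappa+o(1)$ and $\eta Z_\omega=o(1)$ on $\mathcal D$. The second sum in~\eqref{eq:W} is bounded, because $\omega^2$ stays away from $1$. With Lemma~\ref{lem:profile}\ref{Ub}, we get $F(\omega e^{-s/n})=H(s)+o(1)$ uniformly on $\mathcal D$. By Rouch\'e's theorem, $F$ has a zero $\omega e^{-s/n}$ with $s\in\mathcal D$. It lies in the open unit disk, so $\x^\star$ is unstable.

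\smallskip
It remains to show that almost no orbit converges to $\x^\star$. Almost surely, the $v_i$ are algebraically independent over $\mathbb Q$. The characteristic polynomial of the matrix $A$ from Lemma~\ref{lem:local} is then irreducible over $\K\coloneqq\mathbb Q(v_1,\ldots,v_n)$. Since $A$ has an eigenvalue of modulus larger than $1$, the subspace $E\coloneqq\{y\colon A^ky\to0\}$ is proper. So $E\cap\K^{n-1}$ is a proper $A$-invariant subspace of $\K^{n-1}$, and it is $\{0\}$ by irreducibility.

An orbit starting at a rational point stays in $\K^{n-1}$. If it converges to $\x^\star$, it eventually lies in $\x^\star+E$, and hence it reaches $\x^\star$. But $\x^\star$ has no preimage other than itself: if $f(\x)=\x^\star$, then each minimum in~\eqref{eq:dyn} is attained by its first term, and $A$ is invertible. So no rational point other than $\x^\star$ is attracted to $\x^\star$, and the set of attracted points has empty interior. This set is $\bigcup_kf^{-k}(\Pi)$, where $\Pi$ is a small polytope forming a neighborhood of $\x^\star$ in $\x^\star+E$. Since $f$ is piecewise affine, it is a countable union of convex sets with empty interior, and so it has measure zero.
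\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
{\em Lower bound.} Let $\lambda\coloneqq\log n$ and $h\coloneqq\lfloor\sqrt n/\lambda^5\rfloor$. Starting from the slowest worker, form $\lfloor(n-n/\lambda)/h\rfloor$ blocks of $h$ consecutive workers, and shuffle each block independently and uniformly. The last workers, at least $n/\lambda$ of them, stay in place. The logarithm of the number of possible outcomes is at least
\[
(n-n/\lambda-h)(\log h-1)=\tfrac12n\log n-O(n\log\log n)\,.
\]
It therefore suffices to show that the resulting velocities $v$ are self-balancing with high probability.

Write $v=\bar v+w$ with $\bar v\coloneqq\E v$. The vector $\bar v$ is non-decreasing, and $\|w\|_\infty\leq Ch/n$, so $\|w\|\leq C\lambda^{-5}$. Given an interval $I$, reveal the $v_l$, $l\in I$, one at a time. Two possible values of the next one can be coupled by a transposition within a block. So the martingale of conditional expectations of $\hat w_I(\theta)$ starts at $0$ and has increments of modulus at most $Ch/n$. By Azuma's inequality and a union bound over the intervals and the grid, with high probability $|\hat w_I(\theta)|\leq C(h/n)\sqrt{\lambda|I|}$ for all $I$ and $\theta$. In that case, $|\hat w_{[n]}|$ and all $\rho_s(w)$ are at most $C\lambda^{-9/2}$, and~\eqref{eq:chain} gives $N_0(w,y)\leq C\lambda^{-7/2}\|y\|$.

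We now check~\eqref{eq:energy}. Let $\bar d_i\coloneqq\bar v_i-\bar v_{i-1}\geq0$, with $\bar v_0\coloneqq0$, and set
\[
\mathcal E\coloneqq\frac1{2\pi}\int\min(1,n^2\theta^2)|\hat y|^2\,,\qquad\mathcal F\coloneqq\sum_ky_k(F^{\bar v}y)_k=\frac12\sum_{i=1}^n\bar d_i\|(1-z^{n+1-i})y\|^2\,.
\]
We have $\|(1-z^j)y\|^2\leq4\mathcal E$ for $0\leq j\leq n$. Since $\bar d_i\geq c/n$ for the workers who stay in place, \eqref{eq:cos} gives $\mathcal F\geq c\lambda^{-3}\mathcal E$. By the Cauchy--Schwarz inequality, $(F_m^{\bar v}y)_k^2\leq\bar v_m\sum_{i=1}^n\bar d_i(y_k-y_{k-n-1+i})^2$. Since $v_m\geq\frac34\bar v_m$, we get
\[
\sum_k\max_{m\in[n]}\frac{(F_m^{\bar v}y)_k^2}{4v_m}\leq\frac23\mathcal F\,.
\]
The contributions of $w$ are negligible. First, by~\eqref{eq:abel},
\[
\sum_k\max_{m\in[n]}(F_m^wy)_k^2\leq C\|w\|^2\mathcal E+CN_0\bigl(w,(1-z)y\bigr)^2\leq C\lambda^{-7}\mathcal E\leq o(1)\mathcal F\,.
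\]
Second, \eqref{eq:abel} and~\eqref{eq:sine} give $|\Re F^w(e^{\ii\theta})|\leq C\lambda^{-9/2}\min(1,n^2\theta^2)$, so $|\sum_ky_k(F^wy)_k|\leq o(1)\mathcal F$. By the triangle inequality, the left-hand side of~\eqref{eq:energy} is at least $(\frac13-o(1))\mathcal F\geq c\lambda^{-3}\|(1-z)y\|^2$. Lemma~\ref{lem:energy} applies.

\smallskip
{\em Upper bound.} Fix the last worker; there are $n$ choices. For a self-balancing order, $P$ has no zero in the open unit disk by Lemma~\ref{lem:local}. We can thus write $\log(P(z)/v_n)=\sum_{j\geq1}\beta_jz^j$ there. Let $\beta\coloneqq(\beta_1,\ldots,\beta_{n-1})\in\R^{n-1}$. The coefficient $\beta_j$ is the sum of $v_{n-j}/v_n$ and a function of $v_n,\ldots,v_{n-j+1}$. Looking at the last place where two orders differ, we see that their vectors $\beta$ are at distance at least $c/n$ in the norm $\|\cdot\|_\infty$.

We show that these vectors lie in a set of small volume. The function $\phi(\theta)\coloneqq\log|P(e^{\ii\theta})/v_n|$ is integrable, with Fourier series $\sum_{j\geq1}\beta_j\cos j\theta$, as one sees by factoring $P$. It has mean zero and is at most $\log(nb/a)$. So the mean of $|\phi|$ is at most $2\log(nb/a)$.

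Let $K_m(\theta)\coloneqq\sum_{|j|<m}(1-|j|/m)e^{\ii j\theta}$ be the Fej\'er kernel, and let $\psi$ be the convolution of $\phi$ with $2K_{2n}-K_n$ for the normalized measure. Then $\psi$ has degree less than $2n$ and the same Fourier coefficients as $\phi$ up to order $n$. Let $\theta_1,\ldots,\theta_{4n}$ be equally spaced on the circle. Every translate of $K_n$ or $K_{2n}$ is non-negative and has average $1$ on these points. Hence
\[
\beta=\frac1{2n}\sum_{q=1}^{4n}\psi(\theta_q)\,(\cos j\theta_q)_{j\in[n-1]}\qquad\text{and}\qquad\frac1{2n}\sum_{q=1}^{4n}|\psi(\theta_q)|\leq\Lambda\coloneqq12\log(nb/a)\,.
\]
So $\beta/\Lambda$ is a convex combination of the $8n$ vectors $\pm(\cos j\theta_q)_j$, each of norm at most $\sqrt n$. Following Maurey, draw $n$ of them independently according to the weights of this combination. Their average is at mean squared distance at most $1$ from $\beta/\Lambda$. There are at most $\binom{9n-1}n\leq2^{9n}$ possible averages. So all the vectors $\beta$ lie in $2^{9n}$ Euclidean balls of radius $\Lambda$.

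The open cubes of side $c/n$ centered at the vectors $\beta$ are disjoint, and they lie in the concentric balls of radius $\Lambda+1$. Each of these balls has volume at most $(C\Lambda/\sqrt n)^{n-1}$. The number of self-balancing orders is therefore at most
\[
n\,2^{9n}\bigl(C\sqrt n\log n\bigr)^{n-1}=\sqrt{n!}\;e^{O(n\log\log n)}\,.\qedhere
\]
\end{proof}

\section{Complementary discussion}

\subsection{Local and global stability}\label{subsec:local}
In Theorems~\ref{thm:near} and~\ref{thm:threshold}, the linearization at the fixed point ends up predicting the global behavior. This fails for general velocities, even with four workers. Take $v=(2,6,7,4)$. The eigenvalues at the fixed point are the roots of $z^3+a_2z^2+a_1z+a_0$, with $(a_2,a_1,a_0)=(\frac74,\frac32,\frac12)$. They lie in the open unit disk, because the Schur--Cohn conditions $|a_2+a_0|<1+a_1$ and $|a_1-a_0a_2|<1-a_0^2$ hold. Yet, by~\eqref{eq:dyn}, the positions
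\[
(0,0,0,\tfrac13)\,,\qquad(0,\tfrac13,1,1)\,,\qquad(0,0,\tfrac13,1)
\]
form a $3$-cycle.

\subsection{Scope of the threshold}
Randomness is essential in Theorem~\ref{thm:threshold}. The much smaller errors $w_i=-(-1)^{n-i}\,2b/n$ make $P(-1)$ negative. The polynomial $P$ then vanishes in $(-1,0)$, and the fixed point is unstable.

The threshold concerns the convergence of the hand-off positions, not the production rate. By~\eqref{eq:end} and Lemma~\ref{lem:gap}, the long-run rate is at least $\sum_iv_i-2n\|w\|_\infty$. It is thus within a factor $1-o(1)$ of the optimum on both sides of the threshold.

\subsection{Open questions}
Theorem~\ref{thm:criterion} is only a sufficient condition, and we do not characterize self-balancing for arbitrary velocities. We do not know what happens at $\gamma=(b-a)/2$, nor what the orbits look like above this value. We also do not know whether the factor $e^{O(n\log\log n)}$ in Theorem~\ref{thm:count} can be replaced by $e^{O(n)}$. Finally, the fixed point remains unique when the velocities depend on the position~\cite{ADLM}, and it would be interesting to find an analogue of inequality~\eqref{eq:lindley} in that setting.

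\end{document}
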